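# Coin Flips Make Two-Layer Classifiers Exponentially Smaller

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove an exponential separation between randomized and deterministic two-layer neural classifiers. We give two explicit subsets of the $d$-dimensional cube, at inverse-polynomial distance, that a two-layer ReLU network with $O(d^{2/3})$ neurons and $O(\log d)$ coin flips classifies with probability at least $2/3$ at every point. Any deterministic two-layer ReLU or threshold network whose sign separates them needs $2^{\Omega(d^{1/3})}$ neurons, whatever its weights. If the randomized network may vote over $O(d^2)$ samples, the gap becomes $d$ against $2^{\Omega(d)}$. Both bounds follow from a structure theorem: the labels that a two-layer network assigns robustly have sign-rank polynomial in the width, the dimension and the inverse robustness radius, regardless of the size and precision of the weights.

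## 1 Introduction

Can a neural network be much smaller if it is allowed to flip coins? Sieradzki et al. (2022) introduced Coin-Flipping Neural Networks (CFNNs) to study this question. Such a network is sampled several times and answers by majority vote. Their main example is a two-layer CFNN with $O(1)$ neurons that classifies a Euclidean ball. A deterministic two-layer network needs exponential width to approximate the ball's indicator in mean square (Safran & Shamir, 2017).

That example compares classification with regression. A classifier needs only the right sign, and in this sense the ball is easy without coins. Replacing each $x_i^2$ in $\|x\|^2-1$ by a piecewise linear interpolant gives a two-layer network of width $\mathrm{poly}(d/\rho)$ that is correct outside a shell of thickness $\rho$. The question therefore remains when both networks are classifiers of the same depth.

A separation must rule out every real-valued score with the correct signs, including scores whose magnitudes differ enormously from point to point. We prove such a separation, for classes that are well separated and for arbitrary real weights.

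**Table 1.** Two-layer classifiers in dimension $d$. Sample counts are for error $1/3$ at every input.

| Problem | Margin | CFNN width | Samples | Deterministic width |
|---|---|---|---|---|
| Small entry in every row (Theorem 3.1) | $\Omega(d^{-2/3})$ | $O(d^{2/3})$ | $1$ | $2^{\Omega(d^{1/3})}$ |
| Inner product (Theorem 3.3) | $3/4$ | $d$ | $O(d^2)$ | $2^{\Omega(d)}$ |

### 1.1 Related Work

**Derandomization.** Randomness can be replaced by a vote over polynomially many fixed samples (Adleman, 1978; see Jukna, 2020, for real inputs). In a network, the vote is an extra layer. We show that avoiding this layer can have exponential cost.

**Depth Separation for Regression.** Eldan & Shamir (2016), Daniely (2017), Safran & Shamir (2017) and Safran et al. (2025) prove exponential lower bounds for two-layer networks. They concern the value of the output and do not bound the cost of obtaining its sign.

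**Exponentially Small Margins.** The constructions of Telgarsky (2016) and Safran (2026) allow unrestricted weights, but use features that are exponentially small relative to the domain. At that scale, a separation between randomized and deterministic classifiers follows easily from Safran's construction (Proposition 4.5). The resulting lower bound is not superpolynomial in the inverse margin.

**Sign-Rank.** Forster's (2002) method gives exponential lower bounds for two-layer classifiers whose first-layer weights are restricted (Forster et al., 2001; Mukherjee & Basu, 2017; Malach & Shalev-Shwartz, 2019). On Boolean inputs it fails for unrestricted weights, because small two-layer threshold networks can have exponential sign-rank (Chattopadhyay & Mande, 2018). Wunderlich (2026) proves that integer matrices of small rank and small entries cannot even approximate inner product in sign. Bounds that tolerate constant error apply to randomized models too, so they cannot give the separation we seek. For other matrices that are easy with randomness and have large sign-rank, see Razborov & Sherstov (2010), Bouland et al. (2017) and Bun & Juvekar (2026).

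### 1.2 Our Contribution

We prove that bounded-error CFNNs can be exponentially smaller than deterministic two-layer classifiers, at inverse-polynomial margin (Section 3).

Our main tool is that robustness to small input perturbations forces low sign-rank, with no assumption on the weights (Section 4). To our knowledge, this gives the first exponential lower bounds for two-layer classifiers with unrestricted weights on explicit problems of inverse-polynomial margin. It also separates two layers from three for classification.

Finally, we show that a robust bounded-error CFNN with $O(1)$ neurons saves only a polynomial factor at such margins (Section 4.1). The CFNN in an exponential separation must therefore grow with the dimension.

## 2 Coin-Flipping Classifiers

A *two-layer network of width $s$* is a function
$$N(x)=A(x)+\sum_{j=1}^s c_j\,\sigma_j(w_j\cdot x+b_j),$$
where $A$ is affine and each $\sigma_j$ is either the ReLU $t_+=\max(t,0)$ or the step $\mathbf 1[t>0]$. All parameters are arbitrary reals. Any fixed piecewise linear activation with finitely many pieces is covered at a constant-factor cost. The network predicts $\operatorname{sgn}N(x)$, with $\operatorname{sgn}0=-1$.

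A *problem* is a pair of disjoint sets $P_+,P_-\subset\mathbb R^d$, and its *margin* is the distance between them. A deterministic network *solves* it if it predicts $\pm1$ on $P_\pm$. Our lower bounds in Section 3 require correctness only almost everywhere.

A *CFNN of width $s$* is a distribution over networks of width $s$. It has *advantage* $\alpha$ if it is correct with probability at least $1/2+\alpha$ at each point of $P_+\cup P_-$. We write $B(v,\rho)$ for the closed Euclidean ball and $\mathbb B=B(0,1)$.

### 2.1 Amplification

By Hoeffding's inequality, the majority of $t$ samples errs at any given point with probability at most $e^{-2\alpha^2t}$. A CFNN with positive advantage thus has random accuracy $1$ in the sense of Sieradzki et al.

For each input distribution, some fixed realization is as accurate as a single sample. Any benefit of coins must therefore come from amplification.

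## 3 Classification of Matrices with a Small Entry in Every Row

Let $m$ be a power of two, and put $n=2000m^2$, $q=300n$ and $d=mn$. An input is a matrix $z\in[-1,1]^{m\times n}$. Call an entry *small* if $|z_{ij}|\le 1/(4q)$ and *large* if $|z_{ij}|\ge 3/(4q)$. Define
$$P_+=\{z:\text{every row has a small entry}\},$$
$$P_-=\{z:\text{at least }2m/3\text{ rows have only large entries}\}.$$
The margin is at least $1/(2q)=\Omega(d^{-2/3})$.

**Theorem 3.1.** *A two-layer ReLU CFNN of width $3n=O(d^{2/3})$, using $\log_2m$ fair coins, is always correct on $P_+$ and is correct with probability at least $2/3$ at each point of $P_-$. Every deterministic two-layer network that solves this problem has width $2^{\Omega(d^{1/3})}$.*

The lower bound combines Theorem 4.1 with the following lemma, proved in Appendix A. For $x,y\in\{0,\dots,q-1\}^{m\times n}$, say that row $i$ *matches* if $x_{ij}=y_{ij}$ for some $j$.

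**Lemma 3.2.** *Let $\Phi(x,y)$ be a real matrix that is positive when all rows match and negative when at most $m/3$ rows match. Then $\operatorname{rank}\Phi\ge 1.99^m/(m+5)$.*

*Proof of Theorem 3.1.* The function
$$\varphi(t)=(2qt+1)_+-2(2qt)_++(2qt-1)_+=(1-2q|t|)_+$$
is at least $1/2$ on small entries and vanishes on large ones. The CFNN chooses a uniform row $i$ and outputs the sign of $\sum_j\varphi(z_{ij})-1/4$. It has the stated width and success probabilities.

Suppose a deterministic network $N$ of width $s$ solves the problem. The network $N'(u,u')=N(4\sqrt d\,(u-u'))$ on $\mathbb R^{2d}$ has the same width. For $x,y$ as above, put
$$v=\frac{(x,y)}{4q\sqrt d},\qquad \rho=\frac1{32q\sqrt d}.$$
Then $B(v,\rho)\subset\mathbb B$. On this ball, the argument of $N$ is within $1/(4q)$ of $(x-y)/q$ in every entry. It therefore stays in $P_+$ if all rows match, and in $P_-$ if at most $m/3$ rows match.

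Theorem 4.1 gives a matrix of rank at most $(4sd/\rho)^C$ with the signs required by Lemma 3.2. Since $d/\rho$ is polynomial in $m$, we obtain $s\ge2^{\Omega(m)}$. ∎

**Computational Complexity.** The CFNN can be implemented as one fixed network with $3d$ hidden neurons and a dropout mask that keeps one row. The mask is computed from the coins by $m$ threshold neurons. Thus the size is $O(d)$ even when the generator is counted. All weights are polynomially bounded, and error $\epsilon$ takes $O(\log(1/\epsilon))$ samples.

**Robust Error.** Appendix A also allows wrong signs with probability $2^{-m}$ under each of two explicit distributions. The lower bound therefore persists if the network fails to be robustly correct on that fraction of the points $(x-y)/q$.

More samples give a larger gap. Let $n$ now be any odd integer and $d=2n$. Let $P_\pm$ consist of the points within $\ell_\infty$ distance $1/8$ of some $(x,y)\in\{0,1\}^{2n}$ with $(-1)^{x\cdot y}=\pm1$.

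**Theorem 3.3.** *This problem has a two-layer ReLU CFNN of width $d$ and advantage $1/d$, and a deterministic three-layer ReLU network of width $O(d)$. Every deterministic two-layer network that solves it has width $2^{\Omega(d)}$.*

*Proof.* The upper bounds follow the standard circuit for inner product (Hajnal et al., 1993). Let $a(t)=(2t-5/2)_+-(2t-7/2)_+$. If $(u,u')$ is within $1/8$ of $(x,y)$, then $S=\sum_i a(u_i+u_i')$ equals $x\cdot y$. For odd $n$,
$$(-1)^S=\sum_{k=1}^n(-1)^k\operatorname{sgn}(S-k+1/2).$$
A uniformly random summand is a CFNN of advantage $1/(2n)$. Since $S$ is an integer, each sign can also be computed from $S$ by two ReLUs, which gives the three-layer network.

For the lower bound, scale the inputs by $1/(2\sqrt d)$ and apply Theorem 4.1 with $\rho=1/(16\sqrt d)$. Every matrix with signs $(-1)^{x\cdot y}$ has rank at least $2^{n/2}$ (Forster, 2002). ∎

## 4 Robust Two-Layer Networks Have Low Sign-Rank

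**Definition (Robustness).** A network $N$ is *$\rho$-robust at $v$ with label $f(v)\in\{-1,1\}$* if $\operatorname{sgn}N=f(v)$ almost everywhere on $B(v,\rho)$.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $X\subset\mathbb R^{d_1}$ and $Y\subset\mathbb R^{d_2}$ be finite, let $d=d_1+d_2$ and $\rho>0$, and suppose $B(v,\rho)\subset\mathbb B$ for all $v\in X\times Y$. For every two-layer network $N$ of width $s\ge1$, there is a real matrix $\Phi$ on $X\times Y$ with*
$$\operatorname{rank}\Phi\le(2sd/\rho)^C$$
*such that $f(v)\Phi(v)>0$ whenever $N$ is $\rho$-robust at $v$ with label $f(v)$.*

Informally, we average $N$ over a ball around $v$, which preserves its sign. Each neuron's average has a low-rank formula, once we know where its hyperplane lies relative to the ball. We decide this from rounded distances, and so may misjudge hyperplanes that graze the boundary.

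These neurons can have arbitrarily large weights, so no single radius is safe for every $v$. A radius is safe, however, if a group of neurons at least as strong cuts well inside the ball. We use many radii and construct low-rank coefficients that select a safe one at every point.

*Proof.* **Normalization.** Adding unused coordinates, assume $d\ge3$ is odd. Let $\theta>0$ be a number, fixed below, that depends only on $s,d,\rho$. Subtracting a sufficiently small positive constant from $N$ ensures that, at each of the finitely many robust points,
$$\int_{B(v,\rho)}(-f(v)N)_+<\theta\int_{B(v,\rho/2)}|N|.\tag{1}$$
Indeed, for label $+1$ the left side tends to zero with the constant, while the right side has a positive limit. For label $-1$ the left side is zero and the right side is positive.

Replace each nonconstant step by a steep ramp made of two ReLUs. The change in $L_1(\mathbb B)$ is arbitrarily small, so (1) persists. Next use $t_+=(t+|t|)/2$, and absorb into $A$ all terms that are affine on $\mathbb B$. After doubling $s$ and padding with zero coefficients, we have on $\mathbb B$
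$$N=A+\sum_{j=1}^sc_j|\ell_j|,\qquad \ell_j(v)=w_j\cdot v+b_j,\quad\|w_j\|=1,\quad|b_j|\le1.$$
From now on we use only (1). Put $Q_j=\ell_j^2$, so that $0\le Q_j\le4$ on $\mathbb B$. Set
$$K=2s+1,\quad\gamma=\frac{\rho^2}{40(s+1)},\quad\omega=\frac\gamma8,\quad\eta=\frac\omega{5s},\quad R_k=\frac{\rho^2}2+10k\gamma\quad(0\le k\le K).$$
Note that $R_K+5\gamma\le\rho^2\le1$.

**Clusters.** Nearly identical neurons can cancel, so we treat them together. Join $i$ and $j$ if $\sup_{\mathbb B}|Q_i-Q_j|\le\eta$, and call the connected components *clusters*. The *strength* of a cluster $J$ is
$$\lambda_J=\max_{0\le a<s}\ \sup_{\mathbb B}\Big|\sum_{j\in J}c_jQ_j^{\,a}\Big|,$$
where $a$ ranges over integers. It does not depend on $v$.

For $v=(x,y)$, obtain $\tilde\ell_j(v)$ from $\ell_j(v)$ by rounding the part linear in $x$ to the nearest multiple of $\eta$. Any function of $\tilde\ell_j$ is a matrix with at most $3/\eta$ distinct rows, and so has rank at most $3/\eta$. For each cluster choose a representative $i\in J$ and put $\tilde Q_J=\tilde\ell_i^{\,2}$. Then
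$$|\tilde Q_J(v)-Q_j(v)|\le3\eta+(s-1)\eta\le\omega\qquad(j\in J).\tag{2}$$

**Averages.** Let $M\ge s+3$ be an integer, fixed below. At *stage* $k$, write $R=R_k+5\gamma$ and define
$$\kappa_k(u)=(R-\|u\|^2)_+^M,\qquad Z_k=\int\kappa_k,\qquad T_k(t)=\int|t+u_1|\,\kappa_k(u)\,du.$$
By rotational symmetry,
$$S_k(v):=\int N(v+u)\kappa_k(u)\,du=Z_kA(v)+\sum_jc_jT_k(\ell_j(v)).$$
For $t^2\ge R$ we have $T_k(t)=Z_k|t|$. For $t^2\le R$, the function $T_k$ agrees with an even polynomial $p_k$ of degree $2M+d+1$ (Appendix B). Define
$$L_k(v)=Z_kA(v)+\sum_{J:\,\tilde Q_J(v)\le R}\ \sum_{j\in J}c_jp_k(\ell_j(v))+\sum_{J:\,\tilde Q_J(v)>R}\ \sum_{j\in J}c_jZ_k\operatorname{sgn}(\tilde\ell_j(v))\,\ell_j(v).$$

In the last sum $Q_j(v)>\rho^2/2$, so $\tilde\ell_j(v)$ and $\ell_j(v)$ have the same sign. By (2), a cluster contributes equally to $L_k(v)$ and $S_k(v)$ unless $|\tilde Q_J(v)-R|\le\omega$. In that case we call it *ambiguous*.

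The next two lemmas are proved in Appendix B. The first bounds the error caused by an ambiguous cluster. The second says that a cluster cutting well inside the ball cannot be cancelled by the others. Put
$$I_k(v)=\int_{\|u\|^2\le R_k+4\gamma}|N(v+u)|\,du.$$

**Lemma 4.2.** *The contributions of an ambiguous cluster $J$ to $L_k(v)$ and $S_k(v)$ differ by at most $(20/\gamma)^s(\gamma/2)^M\lambda_J$.*

**Lemma 4.3.** *There is $\Lambda=\Lambda(s,d,\rho)\ge1$, with $\log\Lambda\le\mathrm{poly}(s,d)\log(2/\rho)$, such that $\tilde Q_J(v)\le R_k$ implies $\lambda_J\le\Lambda I_k(v)$.*

Fix the least integer $M\ge s+3$ with $2^M>2s\Lambda(20/\gamma)^s$, and let $\theta=\gamma^M/4$. Both depend only on $s,d,\rho$, and $M\le\mathrm{poly}(s,d)\log(2/\rho)$.

**Stable stages have the right sign.** Number the clusters $J_1,J_2,\dots$ in nondecreasing order of strength. Let $a_k(v)$ be the largest $i$ with $\tilde Q_{J_i}(v)\le R_k$, or $0$ if there is none. This sequence is nondecreasing in $k$. Call a stage $k<K$ *stable at $v$* if $a_k(v)=a_{k+1}(v)$.

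Let $v$ satisfy (1). The kernel $\kappa_k$ is at most $1$, and it is at least $\gamma^M$ on the domain of $I_k(v)$. This domain contains the ball of radius $\rho/2$. Since $f(v)N=|N|-2(-f(v)N)_+$, we get
$$f(v)S_k(v)\ge(\gamma^M-2\theta)I_k(v)=\tfrac12\gamma^MI_k(v)>0.$$

Suppose $k$ is stable at $v$. Every ambiguous cluster satisfies $\tilde Q_J(v)\le R_{k+1}$, so its index is at most $a_k(v)$. Its strength is then at most that of $J_{a_k(v)}$, which is at most $\Lambda I_k(v)$ by Lemma 4.3. Lemma 4.2 gives
$$|L_k(v)-S_k(v)|\le s(20/\gamma)^s(\gamma/2)^M\Lambda I_k(v)<\tfrac12\gamma^MI_k(v).$$
Hence $f(v)L_k(v)>0$ at every stable stage.

**Selecting a stable stage.** For $H>1$, define
$$\alpha_k(v)=H^{-k}\Big(1+\sum_iH^{2i}\,\mathbf 1[\tilde Q_{J_i}(v)\le R_k]\Big),\qquad\Phi(v)=\sum_{k=0}^K\alpha_k(v)L_k(v).$$
The leading term of $\alpha_k(v)$ is $H^{2a_k(v)-k}$.

Let $k$ maximize $2a_k(v)-k$. Comparison with stage $0$ gives $k\le2s<K$. If $a_{k+1}(v)>a_k(v)$, then stage $k+1$ would have a larger exponent. So every maximizer is stable.

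The coefficient of the maximal power of $H$ in $\Phi(v)$ is the sum of $L_k(v)$ over the maximizers, and therefore has sign $f(v)$. As $X\times Y$ is finite, one sufficiently large $H$ works for all robust points.

**Rank.** A polynomial of degree $D$ in a sum $a(x)+b(y)$ has rank at most $D+1$. Rank is subadditive, and submultiplicative under entrywise products. Thus
$$\operatorname{rank}\alpha_k\le1+\frac{3s}\eta,\qquad\operatorname{rank}L_k\le2+\frac{3s}\eta(2M+d+2)+\frac{18s}{\eta^2}.$$
Summing the $K+1$ products gives a bound polynomial in $s$, $d$ and $1/\rho$, independent of $H$. ∎

**The constraint on $\rho$.** Robustness cannot be dropped. Chattopadhyay & Mande (2018) give a function on $\{0,1\}^d$ with a two-layer threshold network of width $O(d)$ and sign-rank $2^{\Omega(d^{1/4})}$. By Theorem 4.1, a two-layer network that computes it $\rho$-robustly, for $\rho\le1/2$, satisfies $s/\rho\ge2^{\Omega(d^{1/4})}$. So robustness itself can have an exponential price at depth two.

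### 4.1 Width vs. Margin Tradeoff

At inverse-polynomial margin, the saving is at most exponential in the width of the CFNN. In particular, $O(1)$ neurons save only a polynomial factor.

**Proposition 4.4.** *Suppose the $\rho$-neighborhoods of $P_+$ and $P_-$ lie in $\mathbb B$, and a two-layer CFNN of width $k\ge1$ classifies each point of these neighborhoods correctly with probability at least $2/3$. Then a deterministic two-layer ReLU network of width $(2d/\rho)^{O(k)}$ solves $(P_+,P_-)$.*

If the margin may be exponentially small, coins help at every depth. Here depth $L$ means $L-1$ hidden ReLU layers followed by the sign of an affine function.

**Proposition 4.5.** *For all $d,L\ge2$, some problem in $\mathbb R^d$ has a depth-$L$ CFNN of width $O(d^4)$ and advantage $1/6$, while every deterministic depth-$L$ network that solves it has width at least $2^d/d$.*

Both propositions are proved in Appendix C.

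## 5 Conclusion

A logarithmic number of coin flips can replace exponentially many neurons in a two-layer classifier, even when the classes are well separated and the deterministic weights are unrestricted. Theorem 4.1 also turns every sign-rank lower bound into a lower bound for robust two-layer classification.

Our proof uses correctness on whole neighborhoods. It does not cover networks required to be correct only on Boolean points, or networks allowed a small non-robust error. We also leave open smooth activations, and separations at larger depths with inverse-polynomial margin.

## References

- Adleman, L. Two theorems on random polynomial time. FOCS, 1978.
- Barron, A. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- Bouland, A., Chen, L., Holden, D., Thaler, J., and Vasudevan, P. On the power of statistical zero knowledge. FOCS, 2017.
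- Brudnyi, Yu. and Ganzburg, M. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 1973.
- Bun, M. and Juvekar, M. UPP$^{\rm cc}$ is not closed under intersection. arXiv:2610.37634, 2026.
- Bun, M. and Thaler, J. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. ICALP, 2013.
- Chattopadhyay, A. and Mande, N. A short list of equalities induces large sign rank. FOCS, 2018.
- Daniely, A. Depth separation for neural networks. COLT, 2017.
- Eldan, R. and Shamir, O. The power of depth for feedforward neural networks. COLT, 2016.
- Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
- Forster, J., Krause, M., Lokam, S., Mubarakzjanov, R., Schmitt, N., and Simon, H. Relations between communication complexity, linear arrangements, and computational complexity. FSTTCS, 2001.
- Hajnal, A., Maass, W., Pudlák, P., Szegedy, M., and Turán, G. Threshold circuits of bounded depth. *JCSS*, 1993.
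- Jukna, S. Coin flipping in dynamic programming is almost useless. arXiv:2012.12798, 2020.
- Malach, E. and Shalev-Shwartz, S. Learning Boolean circuits with neural networks. arXiv:1910.11923, 2019.
- Mukherjee, A. and Basu, A. Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv:1711.03073, 2017.
- Razborov, A. and Sherstov, A. The sign-rank of AC$^0$. *SIAM J. Comput.*, 2010.
- Safran, I. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
- Safran, I., Reichman, D., and Valiant, P. Depth separations in neural networks: Separating the dimension from the accuracy. COLT, 2025.
- Safran, I. and Shamir, O. Depth-width tradeoffs in approximating natural functions with neural networks. ICML, 2017.
- Sieradzki, Y., Hodos, N., Yehuda, G., and Schuster, A. Coin-flipping neural networks. ICML, 2022.
- Špalek, R. A dual polynomial for OR. arXiv:0803.4516, 2008.
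- Telgarsky, M. Benefits of depth in neural networks. COLT, 2016.
- Wunderlich, H. Inner product is hard for randomized PP protocols. arXiv:2612.35214, 2026.

## A Proof of Lemma 3.2

The proof combines known ideas. These are Forster's method with a smooth distribution (Razborov & Sherstov, 2010), gapped composition (Bouland et al., 2017), equality gadgets (Chattopadhyay & Mande, 2018), and the dual polynomial for OR (Špalek, 2008; Bun & Thaler, 2013).

**Matching moments.** Let $\mathcal T=\{0,1\}\cup\{1000k^2:1\le k\le m\}$. The divided-difference weights $\psi(t)=\prod_{t'\in\mathcal T\setminus\{t\}}(t-t')^{-1}$ annihilate all polynomials of degree at most $m$. The weights at $0$ and $1$ have opposite signs, and
$$\frac{|\psi(1000k^2)|}{|\psi(0)|}=\frac1{1000k^2-1}\cdot\frac{2\,(m!)^2}{(m-k)!\,(m+k)!}\le\frac2{999k^2}.$$
These ratios sum to less than $1/300$. Rescale $\psi$ so that $\psi(0)<0$ and its positive and negative parts $\psi_+,\psi_-$ are probability distributions. They have the same first $m$ moments and are supported in $[0,n/2]$. Moreover, $\psi_+(0)=0$ and $\psi_-(0)\ge299/300$.

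**Two distributions.** Define $\mu_\pm$ on $\mathbb Z_q^n$ as follows. Draw $t\sim\psi_\pm$, set a uniformly random set of $t$ coordinates to zero, and choose the others independently and uniformly.

Conditioned on $t$, a character that depends on exactly $a$ coordinates has expectation $\binom ta/\binom na$. This is a polynomial of degree $a$ in $t$, with values in $[0,2^{-a}]$ on $\mathcal T$. So the Fourier coefficients of $\mu_+$ and $\mu_-$ agree for $a\le m$, and otherwise differ by at most $2^{-m}$. By telescoping, those of $\mu_+^{\otimes m}$ and $\mu_-^{\otimes m}$ differ by at most $m2^{-m}$.

Let $\mathcal D_\pm$ be the law of $(x,y)=(y+z\bmod q,\ y)$, where $y$ is uniform and $z\sim\mu_\pm^{\otimes m}$ is independent. Under $\mathcal D_+$ all rows match. Under $\mathcal D_-$ the rows match independently, each with probability at most $1/300+n/q=1/150$. More than $m/3$ of them therefore match with probability at most $2^m150^{-m/3}\le2^{-m}$. Also, $\mathcal D_-$ is pointwise at least $(299/300)^m$ times the uniform distribution.

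**The rank bound.** Let $\Phi$ have rank $r$. We allow it to violate the required signs with probability at most $2^{-m}$ under each of $\mathcal D_\pm$.

Forster (2002) proves that any family of at least $r$ vectors in general position in $\mathbb R^r$ can be mapped, by an invertible linear map followed by normalization, to unit vectors with second moment matrix $I/r$. Perturb a factorization of $\Phi$, apply this theorem to the column vectors, and apply the inverse transpose to the row vectors. Preserving all correct signs, we may thus assume that $\Phi(x,y)=\langle u_x,v_y\rangle$ for unit vectors, and that $\mathbb E\,\Phi^2=1/r$ under the uniform distribution. Since $\Phi^2\le|\Phi|\le1$,
$$\mathbb E_{\mathcal D_+}\Phi\ge-2^{-m},\qquad\mathbb E_{\mathcal D_-}\Phi\le-\mathbb E_{\mathcal D_-}|\Phi|+4\cdot2^{-m}\le-\frac{(299/300)^m}r+4\cdot2^{-m}.$$

The function $z\mapsto\mathbb E_y\langle u_{y+z},v_y\rangle$ has Fourier coefficients $\langle\hat u(\chi),\hat v(\chi)\rangle$. Their absolute values sum to at most $1$, by Cauchy–Schwarz and Parseval. The two expectations therefore differ by at most $m2^{-m}$. Hence $(299/300)^m/r\le(m+5)2^{-m}$, which proves the lemma. ∎

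## B Proofs of Lemmas 4.2 and 4.3

Put $\nu=(d-1)/2$, a positive integer. For integers $b\ge3$, polar coordinates give
$$\int_{\mathbb R^{d-1}}(R-t^2-\|u'\|^2)_+^b\,du'=\beta_b(R-t^2)_+^{b+\nu},\qquad\beta_b=\frac{\pi^\nu\,b!}{(b+\nu)!},\tag{3}$$
where $(b+\nu)^{-\nu}\le\beta_b\le1$. In particular, $T_k''(t)=2\beta_M(R-t^2)_+^{M+\nu}$. This shows that $T_k$ agrees on $t^2\le R$ with an even polynomial $p_k$ of degree $2M+d+1$.

For a univariate polynomial $F$, let $\|F\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

### B.1 The Error of an Ambiguous Cluster

*Proof of Lemma 4.2.* For $0<t^2<R$, equation (3) gives
$$T_k(t)-Z_k|t|=2\beta_M\int_{|t|}^{\sqrt R}(u-|t|)(R-u^2)^{M+\nu}\,du=G(R-t^2),$$
where the substitution $R-u^2=\xi\tau$ yields
$$G(\tau)=\beta_M\,\tau^{M+\nu+1}\int_0^1\Big(1-\frac{\sqrt{R-\tau}}{\sqrt{R-\xi\tau}}\Big)\xi^{M+\nu}\,d\xi.$$
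This function is holomorphic for $|\tau|<R$. For $|\tau|\le R/2$, the bracket has modulus at most $3$, so $|G(\tau)|\le|\tau|^M$. By analytic continuation, $p_k(t)=Z_k|t|+G(R-t^2)$ for $0<t^2<2R$.

The error of $J$ is therefore $\sum_{j\in J}c_jE(R-Q_j(v))$, where $E(\tau)$ is either $G(\tau)\mathbf 1[\tau\le0]$ or $-G(\tau)\mathbf 1[\tau>0]$. The choice is the same for the whole cluster. By (2), all arguments lie in $[-2\omega,2\omega]$.

Since $G$ vanishes at $0$ to order greater than $s$, the function $E$ is $C^s$. As $4\omega\le R/2$, Cauchy's estimate on circles of radius $2\omega$ gives
$$\frac{|E^{(a)}(\tau)|}{a!}\le\frac{(4\omega)^M}{(2\omega)^a}=(\gamma/2)^M(4/\gamma)^a\qquad(|\tau|\le2\omega,\ a<s).$$

Let $F$ be the Newton interpolant of $Q\mapsto E(R-Q)$ at the distinct values among $Q_j(v)$, $j\in J$. Its degree is less than $s$. Its divided difference of order $a$ obeys the bound just displayed. The corresponding basis polynomial has norm at most $5^a$, since the nodes lie in $[0,4]$. Thus $\|F\|_1\le(\gamma/2)^M(20/\gamma)^s$. By the definition of strength,
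$$\Big|\sum_{j\in J}c_jE(R-Q_j(v))\Big|=\Big|\sum_{j\in J}c_jF(Q_j(v))\Big|\le\|F\|_1\,\lambda_J.\qquad∎$$

### B.2 A Cluster Inside the Ball Cannot Be Cancelled

We use the Remez inequality of Brudnyi & Ganzburg (1973). If $p$ has degree at most $D$ and $E\subset\mathbb B$ has relative volume $\mu>0$, then
$$\sup_{\mathbb B}|p|\le(4d/\mu)^D\sup_E|p|.$$

*Proof of Lemma 4.3.* Assume $\lambda_J>0$. Choose $a<s$ such that $p=\sum_{i\in J}c_iQ_i^{\,a}$ has $\sup_{\mathbb B}|p|=\lambda_J$.

**A nearby center.** Let $\zeta=(\gamma/4)^d/(16ds^2)$. By the Remez inequality, a nonzero polynomial of degree at most $2s$ is smaller in modulus than $\zeta^{2s}$ times its supremum on a set of relative volume at most $4d\zeta$.

Apply this to $p$ and to all $Q_i-Q_j$ with $i\in J$ and $j\notin J$. There are at most $2s^2$ polynomials, so their exceptional sets cover at most half of $B(v,\gamma/4)$. Hence some $v'\in B(v,\gamma/4)$ satisfies
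$$|p(v')|\ge\zeta^{2s}\lambda_J,\qquad|Q_i(v')-Q_j(v')|\ge\delta:=\eta\zeta^{2s}\quad(i\in J,\ j\notin J).\tag{4}$$

Put $R'=R_k+3\gamma$ and $\tau_j=R'-Q_j(v')$. Each $Q_i$ is $4$-Lipschitz on $\mathbb B$. By (2) and the hypothesis, $\gamma\le\tau_i\le1$ for $i\in J$. Also $(\sqrt{R'}+\gamma/4)^2\le R_k+4\gamma$, so the integral of $|N|$ over $B(v',\sqrt{R'})$ is at most $I_k(v)$.

**Moments.** For $b\ge3$, the function $\phi_b(u)=(R'-\|u\|^2)_+^b$ is $C^2$ and satisfies $|\Delta\phi_b|\le6db^2$. Integrating by parts twice removes the affine part of $N$, and turns each $|\ell_j|$ into twice the surface measure on its hyperplane. By (3),
$$\int N(v'+u)\,\Delta\phi_b(u)\,du=2\beta_b\sum_{j=1}^sc_j(\tau_j)_+^{b+\nu}.$$
Consequently, for every integer $t\ge\nu+3$,
$$\Big|\sum_{j:\,\tau_j>0}c_j\tau_j^{\,t}\Big|\le3d\,t^{\nu+2}I_k(v).\tag{5}$$

**Isolating the cluster.** Let $g(\tau)=\prod_{i\in J}(\tau-\tau_i)$, and define
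$$F(\tau)=(R'-\tau)^a\Big(1-\frac{g(\tau)}{g(0)}\Big)^{\nu+3}\prod_{j\notin J}\Big(1-\frac{g(\tau)}{g(\tau_j)}\Big).$$
Then $F(\tau_i)=Q_i(v')^a$ for $i\in J$, and $F(\tau_j)=0$ for $j\notin J$. Therefore
$$p(v')=\sum_{j:\,\tau_j>0}c_jF(\tau_j).$$

The polynomial $F$ is divisible by $\tau^{\nu+3}$ and has degree at most $D=s(s+\nu+4)$. We have $\|g\|_1\le2^s$, and every denominator has modulus at least $\delta^s$. It follows that $\|F\|_1\le(3/\delta)^D$. Applying (5) to each monomial of $F$ and using (4) gives
$$\lambda_J\le\Lambda I_k(v),\qquad\Lambda=3d\,D^{\nu+2}\,\zeta^{-2s}(3/\delta)^D.$$
Finally, $\log\Lambda=O\big(s^2d(s+d)\log(2sd/\rho)\big)$. ∎

## C Proofs for Section 4.1

*Proof of Proposition 4.4.* We use Fourier sampling in the manner of Barron (1993). Each realization $h:\mathbb R^d\to\{-1,1\}$ of the CFNN depends only on the orthogonal projection $\Pi x$ onto a subspace of dimension at most $k+1$. Put $h_0(x)=h(x)\mathbf 1[\|\Pi x\|\le1]$ and $\sigma=\rho/(4\sqrt d)$. For a standard Gaussian vector $g$, let
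$$p(x)=\mathbb E_{h,g}\,h_0(x+\sigma g).$$
Markov's inequality gives $\Pr[\|\sigma g\|>\rho]\le1/16$. Hence $\pm p\ge\frac{15}{16}\cdot\frac13-\frac1{16}=\frac14$ on $P_\pm$.

Fourier inversion on each subspace gives $p(x)=\mathbb E[a\cos(\xi\cdot x+\phi)]$, with $|a|\le W:=\sigma^{-(k+1)}$ and $\mathbb E\|\xi\|\le\sqrt d/\sigma$. Average $T$ independent terms. With probability at least $1/2$, the average of their $\|\xi\|$ is at most $2\sqrt d/\sigma$. Both $p$ and the empirical average are then $2W\sqrt d/\sigma$-Lipschitz.

Apply Hoeffding's inequality on a net of $\mathbb B$ of mesh $\sigma/(200W\sqrt d)$. For some $T=\mathrm{poly}(W,d)$, one such sample approximates $p$ within $1/10$ on all of $\mathbb B$. Replace each cosine by a piecewise linear function of $\xi\cdot x$ with error $1/(10W)$, using $O(W(1+\|\xi\|))$ ReLUs. The total error is at most $1/5<1/4$, and the width is $\mathrm{poly}(W,d)$. ∎

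*Proof of Proposition 4.5.* Safran (2026, Section 3.1) constructs points $p_1,\dots,p_{2^d}\in\mathbb R^d$, a number $r=2^{-O(d^3)}$, and a ReLU map $S:\mathbb R^d\to\mathbb R^d$ with one hidden layer of width $O(d^4)$, with two properties:

- $S(p_i+ru)=u$ for all $i$ and all $u\in[-1,1]^d$.
- No hyperplane meets more than $d$ of the cubes $p_i+r[-1,1]^d$.

We follow his induction with a different base case. At depth one, label the origin $+1$ and the points $\pm e_1$ by $-1$. No affine classifier solves this problem. A uniform choice among $\operatorname{sgn}(1/2+x_1)$, $\operatorname{sgn}(1/2-x_1)$ and the constant $-1$ is correct with probability $2/3$ at each point.

Given the problem for depth $L$, rescale it into $[-1,1]^d$ and place a copy in each cube. Composing its CFNN with $S$ gives a CFNN of depth $L+1$ with the same advantage.

Suppose a deterministic network of depth $L+1$ and width less than $2^d/d$ solves the new problem. Its first-layer hyperplanes all miss some cube. On that cube the first layer is affine and merges into the next one. This gives a depth-$L$ network of no greater width for the previous problem, contradicting the induction hypothesis. ∎
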